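# The Average Jump along an Unknown Discontinuity: Four Minimax Regimes for Hölder Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression surface on $[0,1]^d$ jumps across an unknown hypersurface. We determine, up to logarithmic factors, how accurately the average jump along that hypersurface can be estimated. The hypersurface is the graph of a $\beta$-Hölder function, the regression is $s$-Hölder on each side, and the jump varies but stays away from zero. The design density and the Gaussian noise law are known. For all $d\ge2$ and $s,\beta\ge1$, the minimax rate is the largest of four explicit powers of $n$, and each of them dominates for some parameters. One is the rate for a known boundary. The others arise from the position of the boundary, from the interaction of its shape with effect heterogeneity, and from its surface area. When the first power strictly dominates, our estimator attains the known-boundary rate exactly and, for continuous design densities, yields uniformly valid confidence intervals.

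## 1 Introduction

Many treatments switch on across a frontier that the analyst cannot see. Lenders and schools keep their eligibility rules confidential, and the reach of a network outage appears on no map. The frontier shows up only as a jump in a regression surface. Under the usual continuity conditions, the size of that jump is a causal effect.

Gunsilius and Van Dijcke (2025) estimate such a surface together with its discontinuities through a convex relaxation of the Mumford–Shah functional. They prove identification and consistency, and they summarize their application by an average effect along the estimated boundary. This summary also dominates practice with known boundaries: 76 of the 82 studies surveyed by Cattaneo, Titiunik and Yu (2025) pool along the boundary. This paper asks how well that number can be learned when the boundary is unknown.

### Existing approaches

With one regressor, estimating the cutoff has no first-order effect on the estimated jump (Porter and Yu, 2015). In higher dimensions, an integral over a known hypersurface can be estimated at the one-dimensional rate $n^{-s/(2s+1)}$. See Chen and Gao (2025), who also treat level sets of smooth estimable functions.

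An unknown edge can be located only to accuracy $n^{-\beta/(\beta+d-1)}$, although some functionals of the edge can be estimated faster (Korostelev and Tsybakov, 1993; Kim and Korostelev, 2000). Lee and Wang (2023) allow a nonparametric threshold between parametric regimes. None of these results gives the rate for averaging a nonparametric jump over an unknown nonparametric edge.

### Our contribution

We find this rate up to logarithms, for Hölder graphs in every dimension and at all smoothness orders $s,\beta\ge1$. We assume a nonvanishing jump and known design and noise laws, and the lower bounds are for Gaussian noise.

The answer cannot be read off from the accuracy with which the boundary is located. The known-boundary rate can fail even when the location error is far smaller than the usual bandwidth. In other cases the optimal bandwidth is polynomially smaller than the location error. The weighting also matters: along Lipschitz boundaries the surface average has no uniformly consistent estimator, while an average weighted by projected area has a polynomial rate.

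We use several existing ideas. Correcting a pilot edge with fresh data goes back to Korostelev and Tsybakov (1993). Higher-order statistics for nonlinear functionals are due to Bickel and Ritov (1988), and their truncation along hyperbolas to Robins et al. (2017). Unbiased estimation of polynomials is used as in Lepski, Nemirovski and Spokoiny (1999). Priors with equal one-observation marginals follow Birgé and Massart (1995) and Robins et al. (2009). The main new ingredients are a one-sided multiscale smoother that follows the pilot boundary, and lower bounds that account for the information lost to the unresolved position and shape of the edge.

## 2 Regression Framework

We observe $n$ independent pairs with
$$Y_i=f(X_i)+\varepsilon_i,\qquad X_i=(Z_i,T_i)\in[0,1]^{d-1}\times[0,1],\qquad d\ge2 .$$
The norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the highest ones. Thus $C^1$ means Lipschitz. Fix known constants $s,\beta\ge1$ and $M\ge2$.

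**Assumption 1.** The density $f_X$ of $X_i$ is known and lies between $1/M$ and $M$. The errors are independent of the regressors and have a known, centered, sub-Gaussian law with variance $\sigma^2>0$.

**Assumption 2.** We have $f=\mu_0+\tau D$, where $\tau=\mu_1-\mu_0$ and $D(z,t)=1\{t>g(z)\}$. The unknown functions are defined on $\mathbb R^d$ and $\mathbb R^{d-1}$ and satisfy
$$\|\mu_j\|_{C^s}\le M,\qquad \|g\|_{C^\beta}\le M,\qquad \tfrac14\le g\le\tfrac34,\qquad \tau\ge 1/M .$$

The discontinuity set $S_f$ is the graph of $g$. Treatment status $D(X_i)$ is not observed.

**Definition 1.** Fix a nonzero weight $w\ge0$ in $C_c^\infty((0,1)^{d-1})$, and let
$$\theta=\frac{\mathcal N}{\mathcal A},\qquad \mathcal N=\int \tau(z,g(z))\,w\,\Phi(\nabla g)\,dz,\qquad \mathcal A=\int w\,\Phi(\nabla g)\,dz .$$
The choice $\Phi(q)=\sqrt{1+|q|^2}$ gives the *surface average*
$$\theta_H=\int_{S_f}\tau w\,d\mathcal H^{d-1}\Big/\int_{S_f} w\,d\mathcal H^{d-1}.$$
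The choice $\Phi\equiv1$ gives the *projected average* $\theta_P$, whose weights correspond to a marginal shift of the cutoff in $t$.

We write $\lesssim$ for inequalities up to a constant that is uniform over the model, and $\lessapprox$ when a power of $\log n$ is also allowed. Throughout, $n$ is large.

## 3 Statistical Properties

### 3.1 The minimax rate

Put
$$p=\beta-1,\qquad b=n^{-1/(\beta+d-1)},\qquad \delta=b^\beta,\qquad L=b^{p}.$$
Then $n\delta b^{d-1}=1$. The numbers $\delta$ and $L$ are the scales at which the position and the slope of the boundary can be resolved. Define
$$r_1=n^{-\frac{s}{2s+1}},\quad
r_2=\Big(\frac{\delta^{d+1}}{n}\Big)^{\frac{s}{2s+d+2}},\quad
r_3=\Big(\frac{\delta}{n^2}\Big)^{\frac{s+\beta-1}{2s+2\beta+d}},\quad
r_4=\Big(\frac{\delta L}{n^2}\Big)^{\frac{2\beta-2}{4\beta+d-2}} .$$
Let $r_*=\max(r_1,r_2,r_3,r_4)$ for $\theta_H$, and $r_*=\max(r_1,r_2,r_3)$ for $\theta_P$.

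**Theorem 1.** *Let Assumption 1 hold with Gaussian errors. For all $d\ge2$ and $s,\beta\ge1$, and for both averages,*
$$\frac{r_*}{\log n}\ \lesssim\ \inf_{\hat\theta}\ \sup_f\ \big(E(\hat\theta-\theta)^2\big)^{1/2}\ \lessapprox\ r_* ,$$
*where $f$ ranges over the class in Assumption 2. The upper bound holds for every error law in Assumption 1. If $\beta=1$, then $\theta_H$ has no uniformly consistent estimator.*

The term $r_1$ is present even when $g$ is known. The term $r_2$ comes from changes of $\mu_1$ in a layer thinner than $\delta$. The term $r_3$ comes from correlation between small oscillations of $g$ and of $\partial_t\tau$. The term $r_4$ comes from oscillations of $g$ that change its area.

Each term matters. The table gives the largest dimension in which $r_1$ strictly dominates, followed by the first term to reach it.

| $(s,\beta)$ | $\theta_H$ | $\theta_P$ |
|---|---|---|
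| $(1,2)$ | $4$, then $r_2$ | $4$, then $r_2$ |
| $(2,2)$ | $6$, then $r_4$ | $8$, then $r_3$ |
| $(3,5)$ | $20$, then $r_3$ | $20$, then $r_3$ |

In the last row, $\delta$ is negligible relative to the bandwidth $n^{-1/(2s+1)}$ for all $d\le30$. Yet the known-boundary rate is unattainable from $d=21$ on.

### 3.2 Inference

The estimator in Section 4 uses a bandwidth $h$, a one-sided kernel $k_h=k(\cdot/h)/h$, and a main sample of size $n_0\sim n$. The leading stochastic term of a kernel estimator of $\mathcal N$ that knows $g$ is
$$\Xi_n=\frac1{n_0}\sum_{i\in\text{main}}\frac{\varepsilon_i\,w(Z_i)\Phi(\nabla g(Z_i))}{f_X(X_i)}\big\{k_h(T_i-g(Z_i))-k_h(g(Z_i)-T_i)\big\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $r_1$ exceeds the other terms in $r_*$ by a positive power of $n$.*

*(i) With $h=n^{-1/(2s+1)}$, the estimator has root mean squared error $O(r_1)$, uniformly in $f$.*

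*(ii) With $h=n^{-1/(2s+1)}/\log n$, we have $\hat\theta-\theta=\Xi_n/\mathcal A+o_P((nh)^{-1/2})$, uniformly in $f$. If $f_X$ is continuous, then $(\hat\theta-\theta)/\hat\varsigma$ is asymptotically standard normal, uniformly in $f$. Here $\hat g$ is the pilot of Lemma 1 and*
$$\hat\varsigma^2=\frac{2\sigma^2\|k\|_2^2}{nh\,\big(\int w\Phi(\nabla\hat g)\big)^2}\int\frac{w^2\,\Phi(\nabla\hat g)^2}{f_X(z,\hat g(z))}\,dz .$$

The proofs are in Appendices A and B.

## 4 The Estimator

For $\theta_H$ we assume $\beta>1$, since otherwise $r_*=1$ and the upper bound is trivial. Reserve four subsamples of size $n'=\lfloor n/\log n\rfloor$. The remaining observations form the main sample.

Fix smooth kernels $k$, supported in $(1,2)$, and $K$, supported in a ball of $\mathbb R^{d-1}$ about zero. Both have integral one and vanishing moments of orders $1$ through a large fixed integer. The radius of the ball is at most one, and so small that its product with any admissible Lipschitz constant of $g$ is at most $1/2$. Fix also $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$.

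### 4.1 Pilot estimates

Put $\ell=n^{-1/(4d)}$, $\delta_*=\delta\log^3n$ and $L_*=L\log^3n$.

**Lemma 1.** *The first two subsamples yield functions $m_0,m_1$ and a smooth function $\hat g$ with*
$$\|m_j\|_{C^s}\le M,\quad m_1-m_0\ge1/M,\quad \|\hat g\|_{C^\beta}\lesssim1,\quad \|\nabla^2\hat g\|_\infty\lesssim 1+L/b .$$
*With probability $1-O(n^{-2})$, the error $u=g-\hat g$ satisfies $|u|\le\delta_*$ and $\operatorname{Lip}u\le L_*$ on the unit cube, and $|m_j-\mu_j|\lesssim\ell$ on the band $B=\{|t-\hat g(z)|\le\delta_*\}$.*

We condition on the pilots and work on this event. Square brackets denote flattened coordinates: $\varphi[z,t]=\varphi(z,\hat g(z)+t)$. Set
$$\Gamma_\Omega\varphi=\int\Omega(z)\,\varphi[z,u(z)]\,dz,\qquad \Gamma=\Gamma_1 .$$
Every $\varphi$ below vanishes unless $z$ is within $o(1)$ of the support of $w$, so the faces of the cube play no role.

### 4.2 Integrating over the unknown boundary

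Choose a polynomial $q$ such that $q$ and $q-1$ vanish to order $2d$ at $0$ and $1$ respectively. The map $P\mapsto EP(\cdot+\varepsilon)$ on polynomials is triangular with unit diagonal. Hence there are polynomials $q_x$ with bounded coefficients and
$$Eq_x(y+\varepsilon)=q\Big(\frac{y-m_0(x)}{m_1(x)-m_0(x)}\Big).$$
On $B$, the variable $\hat D_i=q_{X_i}(Y_i)$ has bounded conditional variance. Its conditional mean is $D(X_i)+O(\ell^{2d})$, and $\ell^{2d}=n^{-1/2}$.

Since $\Gamma\varphi=\int\varphi[z,\delta_*]\,dz-\int_BD\,\partial_t\varphi$, we use the third subsample to define
$$\hat\Gamma\varphi=\int\varphi[z,\delta_*]\,dz-\frac1{n'}\sum_i\frac{1_B(X_i)\,\hat D_i\,\partial_t\varphi(X_i)}{f_X(X_i)} .$$
Adding variance and squared bias gives
$$E(\hat\Gamma\varphi-\Gamma\varphi)^2\lesssim\frac1{n'}\int_B|\partial_t\varphi|^2. \tag{1}$$
The fourth subsample gives an independent copy $\hat\Gamma'$.

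### 4.3 One-sided smoothing

We describe the estimate of $\Gamma_{\Phi(\nabla g)}(w\mu_1)$. Define
$$S_v\varphi(z,t)=\int k(y')\varphi(z,t+vy')\,dy',\qquad H_\alpha\varphi[z,t]=\int K(y)\varphi[z+\alpha y,t]\,dy,$$
$$I_v\varphi(z,t)=\iint K(y)k(y')\varphi(z+vy,t+vy')\,dy\,dy' .$$
Given $h\le a$, let $v$ run through $h,2h,4h,\dots$, stopping at the first value that is at least $a$. Put $R_v=S_v-S_{2v}$, except that $R_v=S_v$ for the last value. Then $\sum_vR_v=S_h$.

For an operator $A$ with kernel $A(x,x')$, let
$$\hat A(x)=\frac1{n_0}\sum_{i\in\text{main}}A(x,X_i)\,\frac{w(Z_i)\{Y_i-m_1(X_i)\}}{f_X(X_i)} .$$
At points on or above the graph, $I_v$ and $S_v$ use only values above the graph. So does $H_\alpha R_v$ when $\alpha L_*<v$. For every operator $A$ used below, therefore,
$$E\hat A=A\psi\ \text{ on the graph},\qquad\text{where }\psi=w(\mu_1-m_1). \tag{2}$$

### 4.4 Expanding the area element

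With $\Phi_\gamma=\partial^\gamma\Phi(\nabla\hat g)/\gamma!$, write $\Phi(\nabla g)=\Omega_1+\Omega_2+O(L_*^4)$, where
$$\Omega_1=\Phi(\nabla\hat g)+\nabla\Phi(\nabla\hat g)\cdot\nabla u,\qquad \Omega_2=\sum_{|\gamma|=2,3}\Phi_\gamma\,(\nabla u)^\gamma .$$
For $\theta_P$ only $\Omega_1=1$ is present.

**The linear part.** Integration by parts in $z$ gives $\Gamma_{\Omega_1}\varphi=\Gamma\mathcal L\varphi$, where
$$\mathcal L\varphi[z,t]=\Phi(\nabla\hat g)\,\varphi[z,t]+\int_t^{\delta_*}\operatorname{div}_z\big\{\nabla\Phi(\nabla\hat g)\,\varphi[z,t']\big\}\,dt' .$$
Given $h$, set
$$a=h^{\frac{s}{s+p}},\qquad \alpha(v)=\frac{\min\{h/L_*,\ (h^sv^{1-s})^{1/\beta}\}}{\log n},\qquad
\mathcal S=S_hI_a+\sum_vH_{\alpha(v)}R_v(1-I_a).$$
We estimate $\Gamma_{\Omega_1}(w\mu_1)$ by $\hat\Gamma\mathcal L(wm_1+\hat{\mathcal S})$.

**The nonlinear part.** Put $K_\gamma=(-1)^{|\gamma|}\partial^\gamma K/|\gamma|!$. For a scale $\lambda\le b$, define a function of two points by
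$$\mathcal G_\lambda\varphi=\varphi[z,t]\sum_{|\gamma|=2,3}\frac{\Phi_\gamma(z)}{\lambda^{d-1}}K_\gamma\Big(\frac{z'-z}{\lambda}\Big)\Big(\frac{t'-t}{\lambda}\Big)^{|\gamma|}\chi\Big(\frac{t'-t}{\lambda L_*}\Big).$$
Then $(\Gamma\otimes\Gamma)\mathcal G_\lambda\varphi=\Gamma_{\Omega_2^\lambda}\varphi$, with
$$\Omega_2^\lambda(z)=\sum_{|\gamma|=2,3}\Phi_\gamma(z)\int K_\gamma(y)\Big(\frac{u(z+\lambda y)-u(z)}\lambda\Big)^{|\gamma|}dy .$$

Choose a tolerance $r\ge\max(r_2,r_3,r_4)$. If $r\ge L^2$, estimate $\Gamma_{\Omega_2}(w\mu_1)$ by zero. Otherwise put
$$a'=\min\{b,(r/L)^{1/(s+p)}\},\qquad h'=(r/L^2)^{1/s},$$
and let $\bar v$ be the first of $a',2a',4a',\dots$ that is at least $n^{-1/d}$. The estimate is the sum of $(\hat\Gamma\otimes\hat\Gamma')\mathcal G_\lambda\varphi$ over the following pieces.

1. $\varphi=wm_1+\hat I_{\bar v}$, with $\lambda=\min\{a',r^{1/(2p)}\}$.
2. $\varphi=\hat I_v-\hat I_{2v}$ for $v=a',2a',\dots,\bar v/2$, with $\lambda=\min\{a',(r/v^s)^{1/(2p)}\}$.
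3. Only if $a'<b$, in which case $h'<a'$: $\varphi=\hat A$ for $A=H_\alpha R_v(1-I_{a'})$. Here the $R_v$ are built from $(h',a')$, and $\lambda=(r/(Lv^s))^{1/p}$, $\alpha=\min\{\lambda,h'/(2L_*)\}$.

Reversing the direction of $t$ in the smoothers, and using $m_0$, gives the estimate for $\mu_0$. The difference of the two estimates is $\hat{\mathcal N}$. To obtain $\hat{\mathcal A}$, replace $wm_1$ by $w$ and omit all terms involving the main sample. Finally, $\hat\theta$ is $\hat{\mathcal N}/\max(\hat{\mathcal A},\int w)$, truncated to $[0,2M]$.

## 5 Conclusion

For a discontinuity along a Hölder graph, Theorem 1 identifies when an unknown boundary costs a power of $n$ in estimating the average jump, and gives that power. Where the known-boundary term strictly dominates, Theorem 2 restores conventional inference.

The estimator is a theoretical benchmark. It uses the design density, the noise law and the smoothness constants, and we have not studied its computation. Adapting to these quantities, treating discontinuity sets that are not graphs, and finding the exact logarithmic factors are left open.

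## Appendix A. Proofs of the Upper Bounds

We use the following consequences of the definitions:
$$r_3=b^{(s+p)\frac{2d+3p+1}{2s+2p+d+2}}\ge b^{2(s+p)},\qquad r_4=L^2\,b^{\frac{2p(d-1)}{4p+d+2}}\ge L^4. \tag{3}$$
Also put $V(\lambda)=\delta L/(n^2\lambda^{d+2})$. For $p>0$,
$$V(b)=\frac{L^3}{nb}\le V\big(r_4^{1/(2p)}\big)=r_4^2. \tag{4}$$
All sums over pieces have $O(\log n)$ terms.

### A.1 Proof of Lemma 1

Divide the unit cube into closed cubes of side $\asymp\ell$, and average the outcomes of the first subsample in each. With probability $1-O(n^{-2})$, every noise average is at most $\ell$ in absolute value.

In a vertical stack, the graph meets at most $C_0$ consecutive cubes. Neighboring averages differ by $O(\ell)$ when neither cube meets the graph, while the total rise across the graph is at least $1/M-O(\ell)$. The largest increment thus occurs at a point $x_*$ within $O(\ell)$ of the graph. The averages $C_0+1$ cubes below and above it estimate $\mu_0(x_*)$ and $\mu_1(x_*)$ within $O(\ell)$.

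Choose an admissible pair $(m_0,m_1)$ that minimizes, up to $\ell$, the largest discrepancy from these values. The true pair is a competitor, so $|m_j-\mu_j|\lesssim\ell$ within distance $O(\ell)$ of the graph.

On the second subsample put $Y_i'=(Y_i-m_0(X_i))/(m_1-m_0)(X_i)$ within vertical distance $C\ell$ of $x_*$. Put $Y_i'=0$ below that range and $Y_i'=1$ above it. Then $E[Y_i'|X_i]=D(X_i)+O(\ell)$.

Divide the $z$-domain into cubes of side $b_*\asymp(\log n/n')^{1/(\beta+d-1)}$. On each cube, rounding Taylor coefficients gives $n^{O(1)}$ polynomials $P$, one of which is within $O(b_*^\beta)$ of $g$. Let $\hat P$ maximize $\sum_i(Y_i'-\frac12)1\{T_i>P(Z_i)\}$ over that cube.

Write $e_P=\int|P-g|$ over the cube. The criterion at $P$ minus the criterion at $g$ has mean between $-Cn'e_P$ and $-cn'e_P$. By Bernstein's inequality, its deviation is $O(\sqrt{n'e_P\log n}+\log n)$ for all cubes and all $P$, with probability $1-O(n^{-2})$. Hence $e_{\hat P}\lesssim b_*^{\beta+d-1}$. Equivalence of norms on polynomials gives $\sup|\hat P-g|\lesssim b_*^\beta\lesssim\delta\log^2n$.

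Choose an admissible boundary that minimizes, up to $\delta$, the largest distance to these polynomials. Convolving it with $K$ at scale $b$ gives $\hat g$. This moves it by $O(\delta)$ and gives the bound on $\nabla^2\hat g$. Interpolation between $\|u\|_\infty$ and $\|u\|_{C^\beta}$ bounds $\operatorname{Lip}u$. ∎

### A.2 Two approximation lemmas

**Lemma 2.** *Suppose that $|\partial_t^m\varphi|\lesssim v^{s-m}$ for $0\le m\le\lceil s\rceil$, and that $\omega:=\alpha L_*+\alpha^\beta\lesssim v$. Then*
$$|\Gamma_\Omega(H_\alpha\varphi-\varphi)|\lesssim\|\Omega\|_\infty\big(v^{s-1}\alpha^\beta+\omega^s\big)+\|\Omega\|_{C^p}\,v^s\alpha^p .$$
*The last term is absent if $\Omega$ is constant.*

*Proof.* A change of variables gives
$$\Gamma_\Omega H_\alpha\varphi=\iint K(y)\,\Omega(z-\alpha y)\,\varphi[z,u(z-\alpha y)]\,dy\,dz .$$
For fixed $z$, write $u(z-\alpha y)=u(z)+P(y)+O(\alpha^\beta)$, with $P$ a polynomial, $P(0)=0$ and $|P|\lesssim\omega$. Expand $\varphi[z,\cdot]$ about $u(z)$. This approximates $\varphi[z,u(z-\alpha y)]$ by a polynomial in $y$, with error $O(v^{s-1}\alpha^\beta+v^s(\omega/v)^{\lceil s\rceil})$. Expand $\Omega$ in the same way. The product of the two polynomials has the correct value at $y=0$, and $K$ reproduces that value. ∎

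The derivative condition holds for $\varphi=R_v(1-I_a)\psi$. For the last value of $v$ this follows from $|(1-I_a)\psi|\lesssim a^s$. For the others it follows from the vanishing moments of $R_v$.

**Lemma 3.** *Let $p>0$, $\lambda\le b$, $v\le1$ and $|\varphi|\lesssim v^s$. Then $|\Gamma_{\Omega_2^\lambda-\Omega_2}\varphi|\lessapprox v^sL\lambda^p$. If also $\|\varphi\|_{C^s}\lesssim1$, then*
$$|\Gamma_{\Omega_2^\lambda-\Omega_2}\varphi|\lessapprox v^s\lambda^{2p}+L\lambda^{s+p}.$$

*Proof.* We may multiply $u$ by a fixed cutoff, supported in the unit cube and equal to one near the support of $w$. Fix $\gamma$, and put $m=|\gamma|$ and $F(z)=\Phi_\gamma(z)\varphi(z,g(z))$. For an index string $i=(i_1,\dots,i_m)$, let
$$C_i(y^{(1)},\dots,y^{(m)})=\int F(z)\prod_{l=1}^m\partial_{i_l}u(z+y^{(l)})\,dz .$$
For polynomials of bounded degree, $\int K_\gamma P=\partial^\gamma P(0)/m!$. Writing each difference quotient as an integral of $\nabla u$, the error for this $\gamma$ is
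$$\sum_i\int K_\gamma(y)\,y_{i_1}\cdots y_{i_m}\int_{[0,1]^m}\{C_i(\lambda t_1y,\dots,\lambda t_my)-C_i(0)\}\,dt\,dy .$$
This expression vanishes when the $C_i$ are polynomials of degree less than a fixed $N>s+2p$.

Decompose $F$ and each $\partial u$ into Littlewood–Paley blocks $\Delta_j$. Let $C_{i,j}$ collect the terms whose highest block has index $j$. Because of the integration in $z$, only terms with a second block of index $j+O(1)$ survive. The blocks of $\nabla u$ are $O(2^{-pj})$ in both $L^1$ and $L^\infty$, and its low-frequency parts are $O(L_*)$. Hence
$$\|C_{i,j}\|_\infty\lesssim 2^{-2pj}\|F\|_\infty+2^{-pj}L_*\max_{|l-j|\le C}\|\Delta_lF\|_\infty .$$
The frequencies of $C_{i,j}$ are $O(2^j)$. By Bernstein's inequality for band-limited functions and Taylor's formula, the error is at most a constant times $\sum_{i,j}\min(1,2^j\lambda)^N\|C_{i,j}\|_\infty$. The first claim follows from $\|\Delta_lF\|_\infty\lesssim v^s$ and $\lambda^p\le L$.

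For the second claim, interpolation gives $\operatorname{Lip}\varphi\lesssim v^{s-1}$. On a ball of radius $\rho\le v$, replace $g$ and $\Phi_\gamma$ by their Taylor polynomials and then expand $\varphi$. This shows that $F$ is within $O(v^s\rho^p+\rho^s)$ of a polynomial of fixed degree. For $\rho>v$ the same bound is trivial. Thus $\|\Delta_jF\|_\infty\lesssim v^s2^{-pj}+2^{-sj}$, and summation proves the claim. ∎

### A.3 The linear part

*Bias.* We have $\mathcal S-S_h=\sum_v(H_{\alpha(v)}-1)R_v(1-I_a)$. Our choice of $\alpha$ gives
$$v^{s-1}\alpha^\beta+\omega^s\lesssim h^s/\log n,\qquad v^s\alpha^p\le h^s(v/a)^{s-(s-1)p/\beta}.$$
The last exponent is positive. By (2), Lemma 2 and $|S_h\psi-\psi|\lesssim h^s$, the bias of $\Gamma_{\Omega_1}\hat{\mathcal S}$ for $\Gamma_{\Omega_1}\psi$ is $O(h^s)$.

*Main-sample fluctuation.* In flattened coordinates, the functional $\Gamma_{\Omega_1}(H_\alpha-1)S_v$ has density
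$$\int K(y)\big\{\Omega_1(z-\alpha y)k_v(t-u(z-\alpha y))-\Omega_1(z)k_v(t-u(z))\big\}\,dy .$$
Its $L^2$ norm is $O((\alpha^p+\alpha L_*/v)v^{-1/2})$, without the term $\alpha^p$ for $\theta_P$. Since $1-I_a$ is bounded on $L^2$, the functional $\Gamma_{\Omega_1}(\mathcal S-S_h)$ has norm $o(h^{-1/2})$.

On the support of the remaining kernel, $Y_i-m_1(X_i)=\varepsilon_i+o(1)$ and $\Omega_1=\Phi(\nabla g)+o(1)$. The centered statistic therefore equals the upper-side half of $\Xi_n$, up to $o((nh)^{-1/2})$ in $L^2$.

*Replacing $\Gamma$ by $\hat\Gamma$.* Apply (1) conditionally on the main sample, using
$$|\partial_t\mathcal L\varphi|\lesssim|\nabla\varphi|+(1+L/b)|\varphi| .$$
The last term occurs only for $\theta_H$. The mean of $wm_1+\hat{\mathcal S}$ is $\lessapprox1$ and its gradient is $\lessapprox1/h$. It contributes $\lessapprox\delta/(nh^2)$, plus $V(b)$ for $\theta_H$.

A summand with bandwidths $(\alpha,v)$ has pointwise variance $\lesssim1/(n\alpha^{d-1}v)$. The bound for its gradient has the extra factor $\min(\alpha,v)^{-2}$. For $S_hI_a$ these bounds hold with $\alpha=v=a$. If $n\alpha^{d-1}v<1$, then $\min(\alpha,v)\le n^{-1/d}\le b$, so the gradient term absorbs the factor $(1+L/b)^2$. Otherwise the term with this factor is no larger than the bound for the mean. It remains to bound
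$$\frac{\delta}{n^2\alpha^{d-1}v\min(\alpha,v)^2}.$$
Ignore logarithms. When $\alpha=h/L$, this is at most $(\delta/h)^{d+1}/(nh)$. When $\alpha=(h^sv^{1-s})^{1/\beta}\gtrsim v$, it is comparable to a power of $v$. Its values at $v=h$ and $v=a$ are $(\delta/h)^{2+(d-1)/\beta}/(nh)$ and $\delta/(n^2a^{d+2})$.

The mean squared error from this step is thus $\lessapprox\mathcal R_1$, plus $r_4^2$ for $\theta_H$, where
$$\mathcal R_1=\frac{\delta/h+(\delta/h)^{d+1}}{nh}+\frac{\delta}{n^2a^{d+2}} .$$

### A.4 The nonlinear part

We show that its mean squared error is $\lessapprox\mathcal R_2:=r^2+L^4/(nr^{1/s})$. The Taylor remainder $O(L_*^4)$ is $\lessapprox r$ by (3). The product inequality for Hölder norms gives $\|\Omega_2\|_\infty\lesssim L_*^2$ and $\|\Omega_2\|_{C^p}\lesssim L_*$. This settles the case $r\ge L^2$, so assume $r<L^2$.

*Bias.* If $a'=b$, only piece 1 occurs, and smoothing costs $\lessapprox L^2b^s\le r$. If $a'<b$, the operators without $H_\alpha$ add up to $1+(S_{h'}-1)(1-I_{a'})$, which costs $\lessapprox L^2h'^s=r$. Since $\alpha\le b$ and $\omega\le h'\le v$, Lemma 2 bounds the cost of each $H_\alpha$ by $L^2h'^s+Lv^s\alpha^p\le2r$, up to logarithms.

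Replacing $\Omega_2$ by $\Omega_2^\lambda$ also costs $\lessapprox r$ per piece. For pieces 3 this is the first bound of Lemma 3. For pieces 1 and 2 it is the second, with $v=1$ for piece 1.

*Main-sample fluctuation.* The weight $\Omega_2^\lambda$ is $O(L_*^2)$. Apart from the bounded operator $1-I_{a'}$, the resulting linear functional has density $O(L_*^2/v)$ on a layer of width $O(v)$. Its variance is $\lessapprox L^4/(nv)$. This is at most $\mathcal R_2$, because either $v\ge h'\ge r^{1/s}$, or $v=b$ and (4) applies.

*Boundary fluctuation.* For a piece $\varphi$, let $\Lambda^2=\sup_BE\{\varphi^2+(\lambda L_*)^2(\partial_t\varphi)^2\}$. Expand $\hat\Gamma\otimes\hat\Gamma'-\Gamma\otimes\Gamma$ in the errors $\hat\Gamma-\Gamma$ and $\hat\Gamma'-\Gamma$, and apply (1) to each error. The kernel $\mathcal G_\lambda\varphi$ is supported where $|z'-z|\le\lambda$ and $|t'-t|\le2\lambda L_*$. Its size is $\lambda^{1-d}L_*^2\Lambda$, and each $t$ or $t'$ derivative costs $(\lambda L_*)^{-1}$.

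The term with two errors therefore contributes $\lessapprox\Lambda^2V(\lambda)$. The terms with one error contribute $\lessapprox\Lambda^2L^3/(n\lambda)\le\Lambda^2V(\lambda)$. Taking $\alpha=v$ for pieces 2 and $\alpha=v=\bar v$ for piece 1, we obtain
$$\Lambda^2V(\lambda)\lessapprox V(\lambda)+G(v),\qquad G(v)=V(\lambda)\,\frac{1+(\lambda L/v)^2}{n\alpha^{d-1}v}.$$
Here we used that $\lambda L>v$ forces $n\alpha^{d-1}v\le1$.

We have $\lambda\gtrsim\min\{a',r^{1/(2p)}\}$, and $V(r^{1/(2p)})\le r^2$ by (4). If $a'=b$, this finishes the proof. Otherwise put $a_0=r^{1/(s+p)}\le a'$. Since $r\ge r_3$,
$$V(a')\le\frac{\delta}{n^2a_0^{d+2}}\le r^2 .$$
Thus $V(\lambda)\lesssim r^2$ for all pieces, and piece 1 is settled. By (3), $r\ge\sqrt{r_3r_4}\ge b^{s+3p}$. Hence
$$\frac{V(a')}{na'^d}\le r^2\Big(\frac{a_0b}{a'^2}\Big)^d=r^2\Big(\frac{b^{s+3p}}r\Big)^{\frac d{s+p}}\le r^2. \tag{5}$$

Within each of the families 2 and 3, $\log G$ is convex in $\log v$, so it suffices to check the endpoints. At $v=a'$ both families have $\lambda=a'$ and, up to logarithms, $\alpha=a'$. For family 3 this uses $h'/L\ge a'$, which is equivalent to $a'\ge b^{s+1}$ and follows from $a'\ge a_0\ge b^2$. So (5) applies at this endpoint.

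At the other endpoint of family 2, $nv^d\asymp1$ and $G\lesssim r^2$. At the endpoint $v=h'$ of family 3 we have $\lambda=b$, and
$$G(h')\lessapprox V(b)\{1+(\delta/h')^{d+2}\}=V(b)+\frac{L^4\delta^{d+1}}{nh'^{d+2}}\le2r^2,$$
because $h'\ge r^{1/s}$ and $r\ge r_2$.

### A.5 Completion of the upper bounds

Let $\mathcal R=\mathcal R_1$ for $\theta_P$, and $\mathcal R=\mathcal R_1+\mathcal R_2$ for $\theta_H$. We have shown that
$$E(\hat{\mathcal N}-\mathcal N-\Xi_n)^2\lesssim h^{2s}+o\Big(\frac1{nh}\Big)+(\log n)^C\mathcal R,\qquad E(\hat{\mathcal A}-\mathcal A)^2\lessapprox\mathcal R .$$
Also $E\Xi_n^2\asymp1/(nh)$ and $\mathcal A\ge\int w$. Failure of the pilot event adds $O(n^{-2})$ to the squared risk. Finally,
$$\frac{\delta^{d+1}}{nh^{d+2}}=h^{2s}\Big(\frac{r_2}{h^s}\Big)^{\frac{2s+d+2}s},\qquad\frac{\delta}{n^2a^{d+2}}=h^{2s}\Big(\frac{r_3}{h^s}\Big)^{\frac{2s+2\beta+d}{s+p}} .$$
Taking $h=r_*^{1/s}$ and $r=r_*$ proves the upper bound in Theorem 1.

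Under the hypothesis of Theorem 2, the ratio $\delta/h$ is polynomially small. Take $r=r_1n^{-\epsilon}$ with $\epsilon>0$ small. Then $\mathcal R$ is polynomially smaller than $1/(nh)$, which gives (i) and the expansion in (ii). The Lyapunov ratio of $\Xi_n$ is $O((nh)^{-1/2})$. By Lemma 1 and continuity of $f_X$, $\hat\varsigma^2/\operatorname{Var}(\Xi_n/\mathcal A)\to1$ uniformly in probability. This proves Theorem 2. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Common framework

Take $\sigma=1$, which affects only constants. We may use a Poisson sample of intensity $2nf_X$, since it contains at least $n$ observations with probability tending to one. Expectations of sums and products over its points are computed by the Mecke formula (Last and Penrose, 2017).

By the method of two fuzzy hypotheses (Tsybakov, 2009), the risk is $\gtrsim r$ if there are two priors with the following properties. The induced laws of the data have small Hellinger distance, and $\theta$ concentrates within $o(r)$ of two values that are $\gtrsim r$ apart. It suffices to treat each $r_j$ when it equals $r_*$.

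Fix a small cube $Q$ on which $w$ is bounded below. Start from $\mu_0=0$, $g=1/2$ and $\mu_1=\bar\mu(z)$. Here $\bar\mu-1$ is a small nonnegative bump that vanishes on $Q$ and has $\int w(\bar\mu-1)>0$.

For $r_1$, add $\pm ch^s\chi((t-\frac12)/h)$ to $\mu_1$, with $h=n^{-1/(2s+1)}$. The Kullback–Leibler divergence is $O(c^2)$, and the values of $\theta$ differ by $2cr_1$.

For the other terms, pack $Q$ with $\asymp b^{1-d}=n\delta$ *cells* of side $2b$, and draw parameters independently across cells. Squared Hellinger distances are then subadditive. Let $0\le\phi\le1$ be smooth, supported in $(-\frac12,\frac12)^{d-1}$, and equal to one on $[-\frac14,\frac14]^{d-1}$. Its rescaling to a cell is $\phi_{\rm cell}$, which equals one on a central cube of side $b$, the *plateau*. The constant $c_0>0$ is small and fixed.

In each construction $|\nabla g|\lesssim c_0L$, and $|\tau-1|\lesssim r_*$ on the graph over $Q$. The prior standard deviations of $\mathcal N$ and $\mathcal A$ are therefore $O(b^{(d-1)/2}(r_*+L^2))$, without $L^2$ for $\theta_P$. By (3), this is polynomially smaller than $r_*$. So we need only separate the prior means and bound the Hellinger distance.

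We write $B_i=Ce^{C|Y_i|}$. It bounds the one-observation likelihood ratios against standard normal outcomes, as well as their reciprocals.

### B.2 The term $r_2$

**Lemma 4.** *Let $\pi$ be a smooth, compactly supported function on a Euclidean space. Let $\ell_0,\dots,\ell_N$ be affine functions with gradients $e_0,\dots,e_N$, and put*
$$\sigma_j=\min_{J\subset\{1,\dots,N\},\,|J|\le j}\operatorname{dist}\big(e_0,\operatorname{span}\{e_i:i\in J\}\big).$$
*Suppose that $F_i$ has supremum norm and total variation at most $B_i$, and that $\Psi$ is compactly supported with bounded $m$-th derivative. If $\sigma_m>0$, then*
$$\Big|\int\pi\,\Psi^{(m)}(\ell_0)\prod_{i=1}^NF_i(\ell_i)\Big|\le C\,(N+1)^m\,\frac{\|\Psi\|_1\prod_iB_i}{\sigma_0\cdots\sigma_m}.$$
*The constant depends only on $m$, the dimension, the diameter of the support of $\pi$, and bounds on its derivatives up to order $m$.*

*Proof.* Factors with $e_i=0$ are constants. By mollification we may assume that the other $F_i$ and $\Psi$ are smooth. The case $m=0$ follows by integrating first along $e_0$.

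For the induction step, integrate by parts in the direction $e_0/|e_0|^2$, which has length $1/\sigma_0$. If the derivative falls on $\pi$, use the induction hypothesis and $\sigma_m\le\sigma_0$. If it falls on $F_i$, slice along the hyperplanes $\{\ell_i=y\}$. This gives a factor at most $\sigma_0^{-1}\int|F_i'|$. On each hyperplane, the quantity $\sigma_j$ for the remaining functions is at least the original $\sigma_{j+1}$. The induction hypothesis on that hyperplane completes the proof. ∎

**Lemma 5.** *For all integers $m,J\ge1$ there is $\eta\in C_c^\infty(\mathbb R)$ with $\eta(0)\ne0$ and $\int_0^\infty y^l\eta(y)^jdy=0$ for $0\le l<m$ and all odd $j\le J$.*

*Proof.* Let $\eta_1\in C_c^\infty(0,1)$ be constant on $J$ intervals, with distinct positive values. Put $\eta_*=\sum_{0\le i<2^m}\epsilon_i\eta_1(\cdot-1-i)$, where $\epsilon_i$ are the Thue–Morse signs. By Prouhet's identity $\sum_i\epsilon_i(y+i)^l=0$ for $l<m$, all required integrals vanish for $\eta_*$.

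On the intervals of constancy, a Vandermonde argument shows that the functions $y^l\eta_*^{j-1}$ are linearly independent. So the map to the required integrals has surjective derivative at $\eta_*$ along perturbations supported in $(1,\infty)$. Add a small bump at zero, and restore the integrals by the implicit function theorem. ∎

*The priors.* Put $h=r_2^{1/s}$ and $\varrho=h/\delta$. The inequality $r_2\ge r_1$ gives $\varrho\le1$. Rescale a cell to $(-\frac12,\frac12)^{d-1}$, and measure $t-\frac12$ in units of $\delta$. The intensity is then bounded.

Let $P$ be a random polynomial of degree at most $m=2d$ whose coefficients have a smooth, compactly supported density. Take $\eta$ from Lemma 5 with $J=d+2$. In these coordinates, set
$$g=c_0\phi P,\qquad \mu_1^\pm=1\pm\Delta\,\phi(2z)\,\eta\Big(\frac{t-g(z)}\varrho\Big),\qquad\Delta=c_1h^s .$$
Since $h\le\delta\le b$, these functions are admissible in the original coordinates for small $c_1$. The law of $\mathcal A$ is the same under both priors, and the means of $\mathcal N$ differ by $\asymp\Delta$.

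*The likelihoods.* Only the $N$ observations in a box $|t|\le C$ matter. Their likelihood ratio against standard normal outcomes is $\Lambda^\pm=E_P\prod_iF_i^\pm(t_i-g(z_i))$, where
$$F_i^\pm(y)=e^{\mu Y_i-\mu^2/2},\qquad \mu=1\{y>0\}\{1\pm\Delta\phi(2z_i)\eta(y/\varrho)\}.$$
These functions have variation at most $B_i$. Taylor's formula and Lemma 5 give
$$F_i^+-F_i^-=\Psi_i^{(m)}+O(B_i\Delta\varrho^{d+2}),\qquad\|\Psi_i^{(m-l)}\|_1\lesssim B_i\Delta\varrho^{l+1}\quad(0\le l\le m).$$
Here $\Psi_i$ is supported in $[0,C\varrho]$, and it vanishes unless $z_i$ lies in the plateau.

Expand $\Lambda^+-\Lambda^-$ by telescoping, and consider the term containing $\Psi_i^{(m)}$. Put $\rho_{ij}=\max\{\varrho,\min(1,|z_i-z_j|)\}$. Call $j\ne i$ a *neighbor* of $i$, written $j\sim i$, if $|t_i-t_j|\le C'\rho_{ij}$, with $C'$ large. The factor of a non-neighbor does not depend on $P$ on the set where $\Psi_i^{(m)}(t_i-g(z_i))\ne0$, so it can be taken out of the expectation.

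Apply Lemma 4 to the remaining factors, as functions of $P$. For any set $J'$ of at most $m$ neighbors, the polynomial
$$\prod_{j\in J'}\frac{(z-z_j)\cdot(z_i-z_j)}{|z_i-z_j|}$$
has bounded coefficients, vanishes at those neighbors, and equals $\prod_{J'}|z_i-z_j|$ at $z_i$. This bounds the $\sigma_l$ from below.

Let $\rho$ be the smallest $\rho_{ij}$ among the neighbors, and $\Pi$ the product of the others. If $\rho>\varrho$, then $\sigma_0\gtrsim1$, $\sigma_1\gtrsim\rho$ and $\sigma_m\gtrsim\rho\Pi$. Using Lemma 4 with $0$, $1$ and $m$ derivatives bounds our term by a constant times
$$N^m\Delta\varrho\,A_i\prod_jB_j,\qquad A_i=\min\Big\{\frac\varrho\rho,\Big(\frac{\varrho}{\rho\Pi}\Big)^m\Big\}.$$
The case $\rho=\varrho$, where $A_i=1$, uses no derivative. If there is no neighbor, take $A_i=\varrho^m$. A geometric mean with weight $(d-1)/(4d)$ on the second entry gives
$$A_i^2\le\varrho^d+\sum_{j\sim i}\Big(\frac{\varrho}{\rho_{ij}}\Big)^{d+1/2}\prod_{l\sim i,\ l\ne j}\rho_{il}^{-(d-1)} .$$

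Over the region of possible neighbors, $\rho^{-(d-1)}$ has bounded integral, and $(\varrho/\rho)^{d+1/2}$ has integral $O(\varrho^d)$. Also $\Lambda^-\ge\prod B_i^{-1}$, and powers of $N$ can be absorbed into $\prod B_i$. The Mecke formula, with standard normal outcomes, gives
$$E\frac{(\Lambda^+-\Lambda^-)^2}{\Lambda^-}\lesssim\Delta^2\varrho^{d+2}.$$
Summing over cells, the squared Hellinger distance is $\lesssim n\delta\Delta^2\varrho^{d+2}=c_1^2$. The risk is therefore $\gtrsim r_2$.

### B.3 The term $r_3$

Put $a=r_3^{1/(s+p)}$ and $\epsilon=a^\beta$, so that $n^2\epsilon^2a^{2s+d}=\delta$. Since $\epsilon\ge r_3\ge r_1\ge n^{-1/2}$, we have $na^{2s+d}\le1$. Also $a\le b$. Otherwise (3) would give $d+p<2s+1$ and $a<b^{(d+p)/(2s+1)}$, contradicting $r_3\ge r_1$.

*The priors.* Draw $U$ uniformly from $[-1,1]$ for each cell, and pack its plateau with cubes of side $a$. We call the region over such a cube a *column*, with bump $\phi_{\rm col}$. For each column, independently draw $\omega=(\xi,\zeta,\gamma)\in[-2,2]^2\times\{\pm1\}$ with density $1+\vartheta\nu$ relative to the uniform law. Here $|\vartheta|\le1$ and
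$$\nu(\omega)=\gamma\,\partial_\xi\{\kappa(\xi)\kappa(\zeta+\gamma\xi)\},$$
where $\kappa\in C_c^\infty(-1,1)$ is nonnegative, nonzero, and so small that $|\nu|\le1/2$. With $y=t-\frac12-c_0\delta U$, set
$$g=\tfrac12+c_0\delta U\phi_{\rm cell}+\sum_{\rm col}c_0\epsilon\,\xi\,\phi_{\rm col},\qquad
\mu_1=1+\sum_{\rm col}c_0a^{s-1}(c_0\epsilon\,\zeta\,\phi_{\rm col}+\gamma y)\,\phi_{\rm col}\,\chi(y/a).$$
These functions are admissible because $\epsilon\le a$.

The function $\nu$ integrates to zero against every function of $(\zeta,\gamma)$ and against every function of $\xi$. Moreover, for each real $y'$ and bounded $F$,
$$\sum_\gamma\iint\nu\,1\{\xi<y'\}F(\zeta+\gamma y')\,d\xi\,d\zeta=\kappa(y')\sum_\gamma\gamma\int\kappa F=0 .$$
Taking $y'=y/(c_0\epsilon\phi_{\rm col})$ shows that, given $U$, **$\nu$ annihilates the likelihood of any single observation**. Where $\phi_{\rm col}=0$, that likelihood does not depend on $\omega$.

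On the graph, $\tau=1+c_0^2r_3(\zeta+\gamma\xi)\phi_{\rm col}^2$, and
$$\sum_\gamma\iint\nu\,(\zeta+\gamma\xi)\,d\xi\,d\zeta=-2\Big(\int\kappa\Big)^2\ne0 .$$
The law of $g$ does not depend on $\vartheta$, and $\Phi(\nabla g)=1+O(c_0^2)$. So the means of $\mathcal N$ at $\pm\vartheta$ differ by $\asymp|\vartheta|r_3$. It remains to show that the total Fisher information for $\vartheta$ is bounded, since the Hellinger distance is then $O(|\vartheta|)$.

*The score.* Given $U$, the score of a cell is $S=\sum_jS_j$, where $S_j$ is the posterior mean of $\nu/(1+\vartheta\nu)$ in column $j$. Call $\{|y|\le2c_0\epsilon\}$ the *layer*. If column $j$ has no observation in the layer, its likelihood does not involve $\xi$, and $S_j=0$.

With all $\omega$ fixed, changing $U$ changes $f$ by at most a constant times
$$\varpi=1\{|t-\tfrac12|\le\delta\}+a^{s-1}\delta\,1\{|t-\tfrac12|\le2a+\delta\}.$$
This function is bounded, and its integral against the intensity over a cell is $O(1)$. Thus $W=C\sum_i\varpi(X_i)(1+|Y_i|)$ has bounded exponential moments of every fixed order, conditionally on the parameters.

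The posterior density of $U$ is at most $e^W$ times its prior density. A given observation lies in the layer with prior probability $O(\epsilon/\delta)$. Hence $P(S\ne0\mid\text{data})\lesssim(\epsilon/\delta)e^{2W}$. By Cauchy–Schwarz, the information of the cell satisfies
$$E\big(E[S\mid\text{data}]\big)^2\lesssim\frac\epsilon\delta\,E\big[e^{2W}S^2\big]. \tag{6}$$

Condition on $U$, and factor $e^{2W}=\prod_jG_j$ over the columns and the rest of the cell. The pairs $(G_j,S_j)$ are independent, $G_j\ge1$, and $ES_j=0$. Also $\sum_jE(G_j-1)^2\le Ee^{4W}\lesssim1$. Expanding the square gives
$$E\big[e^{2W}S^2\big]\lesssim\sum_jE[G_jS_j^2]+\Big(\sum_j|E[(G_j-1)S_j]|\Big)^2\lesssim\sum_jE[G_jS_j^2]. \tag{7}$$

*One column.* Suppose that the layer is occupied. If it contains exactly one observation, call all other observations in the column *relevant*. If it contains more, call all observations relevant. Let $R$ be the likelihood ratio of the relevant observations between the actual parameter and the parameter with the same boundary but $\mu_1=1$.

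Up to a factor free of $\omega$, the likelihood divided by $R$ is either a single-observation likelihood or a function of $\xi$. In both cases $\nu$ annihilates it. Therefore
$$S_j^2\le1\{\text{layer occupied}\}\,E\big[(1-R^{-1})^2\mid U,\text{data}\big].$$
Let $N'$ count the relevant observations with $|y|\le2a$. Given the design and the parameters, $\log R$ is normal with variance $\upsilon\lesssim a^{2s}N'$ and mean $\upsilon/2$. So $E(1-R^{-1})^4\lesssim\upsilon^2e^{C\upsilon}$.

When the layer is occupied, $N'$ is at most the number of ordered pairs of distinct observations with the first in the layer and the second in $\{|y|\le2a\}$. Conditional Cauchy–Schwarz and the Mecke formula now give
$$E[G_jS_j^2]\lesssim a^{2s}\,(na^{d-1}\epsilon)\,(na^d)\,\exp(Cna^{2s+d}).$$
The exponential is bounded, and there are $O(a^{1-d})$ columns in all. By (6) and (7), the total information is $\lesssim n^2\epsilon^2a^{2s+d}/\delta=1$. The risk is therefore $\gtrsim r_3$.

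### B.4 The term $r_4$

Here $\theta=\theta_H$. Put
$$\lambda=\Big(\frac{\delta L}{n^2\log^2n}\Big)^{1/(4\beta+d-2)}\le b,\qquad\epsilon=\lambda^\beta .$$
Pack each plateau with columns of side $\lambda$. Keep $\mu_1=\bar\mu$, and in a cell with center $z_c$ set
$$g=\tfrac12+c_0\delta\,\phi_{\rm cell}\Big\{U+U'\cdot\frac{z-z_c}b\Big\}+\sum_{\rm col}c_0\epsilon\,\phi_{\rm col}\cos\Big(\gamma\frac{z^{(1)}}\lambda+\xi\Big).$$
Here $z^{(1)}$ is the first coordinate, $(U,U')$ is uniform on $[-1,1]^d$, and the phases $\xi$ are independent and uniform on $[0,2\pi]$. The two priors take $\gamma=0$ and $\gamma=1$.

Let $q=c_0LU'$ be the slope of the affine part. Expand $\Phi$ about $q$ and average over $\xi$. On a column, the two means of $\Phi(\nabla g)$ differ by
$$\tfrac14c_0^2\lambda^{2p}\phi_{\rm col}^2\,\partial_1^2\Phi(q)+O(c_0^3\lambda^{3p}).$$
For small $c_0$, the means of $\mathcal A$ thus differ by $\asymp\lambda^{2p}$. Since $\mathcal N-\mathcal A$ is a fixed positive constant, the same separation holds for $\theta_H$.

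Given $(U,U')$, the law of $g(z)$ at each single point is the same under both priors. The conditional likelihoods therefore agree unless some column has two observations within vertical distance $\epsilon$ of the affine part. For a pair at horizontal distance $\rho$, the probability of this event over $(U,U')$ is at most a constant times
$$\frac\epsilon\delta\cdot\frac{\epsilon}{\epsilon+L\rho}\,1\{|t_i-t_j|\le C(\epsilon+L\rho)\}.$$
Only a box of bounded intensity matters in each cell, and its likelihood ratios lie between $\prod B_i^{-1}$ and $\prod B_i$. As in Section B.2, the Mecke formula bounds the total squared Hellinger distance by a constant times
$$n^2\delta\Big(\frac\epsilon\delta\Big)^2\int_{|y|\le C\lambda}\frac{\epsilon^2}{\epsilon+L|y|}\,dy\ \lesssim\ \frac{n^2\epsilon^4\lambda^{d-2}\log n}{\delta L}=\frac1{\log n}.$$
The risk is therefore $\gtrsim\lambda^{2p}\ge r_4/\log n$. When $\beta=1$ the separation is constant, which rules out uniform consistency. This completes the proof of Theorem 1. ∎
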